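\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\pN}{\mathcal{N}}
\newcommand{\pG}{\mathcal{G}}
\newcommand{\pA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sf}{S_{\mathrm{f}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\fro}[1]{\left\|#1\right\|_{\mathrm{fro}}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\Dh}{\widehat{\Delta}}
\newcommand{\Lh}{\widehat{\Lambda}}
\newcommand{\mt}{\widetilde{m}}
\newcommand{\lamt}{\widetilde{\lambda}}
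\newcommand{\et}{\widetilde{\eta}}
\newcommand{\FastMix}{\texttt{FastMix}}

\title{\bf A Short Privacy Proof for the Fast Mixing Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast mixing mechanism of \citet{lev2026fast} obtains differential privacy (DP) by following a fast sketch with a noisy Gaussian sketch. Its published analysis goes through a rank-two determinant formula, a constrained optimization problem, and a special composition lemma. In this work, we give a short, self-contained proof of its privacy and runtime theorem that needs none of these. One Frobenius-norm estimate controls both the noise calibration and the Gaussian release, and the divergence bound is read off the power series of the logarithm. We obtain the stated constants for every sketch with unit columns, and for every admissible sketch whenever $\eps\le1$. The original statement also allows short columns together with large $\eps$, and we show by a four-row example that it is false in this generality. Our proof covers that case too, with the same constants, after raising one parameter or changing one symbol in the algorithm.
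\end{abstract}

\section{Introduction}
\label{s:intro}

Random projections reduce the size of a dataset, and their randomness can also protect the individuals in it. \citet{blocki2012johnson} showed that a Gaussian projection provides differential privacy (DP) \citep{dwork2006calibrating} when the data matrix has no small singular values. \citet{sheffet2017differentially,sheffet2019old} developed this observation for linear regression, and \citet{lev2025gaussianmix} gave a tight R\'enyi analysis of it. Dense Gaussian projections are slow, however, which led \citet{upadhyay2014randomness} to study structured ones. Recently, \citet{lev2026fast} proposed \FastMix, which compresses the data with a public fast transform, privately chooses a noise level, and then applies a small Gaussian sketch.

The compression complicates the analysis. Removing a row changes the Gram matrix of the data by a matrix of rank one, but it changes the Gram matrix of the compressed data by a possibly indefinite matrix of rank two. \citet{lev2026fast} compute the resulting divergence exactly and then maximize it over three variables. This raises the question:
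\begin{center}
\emph{Is the fast mechanism as easy to analyze as the dense Gaussian sketch?}
\end{center}

\subsection{Our Contributions}

We show that it is, by giving a short proof of the main theorem of \citet[Theorem~1]{lev2026fast}. The R\'enyi divergence between two centered Gaussians is a combination, with \emph{positive} coefficients, of the traces $\mathrm{Tr}(E^p)$, $p\ge2$, where $E$ is the relative change in covariance. Each trace is at most $\fro{E}^p$, so the rank and the signs of the perturbation play no role. We then bound the likelihood ratio of the whole run at once, which removes the need for composition theorems.

The proof also reveals a missing hypothesis. The original theorem allows the columns of the fast sketch to have norm \emph{at most} one, and in that generality it is false (Proposition~\ref{prop:counter}). We add a lower bound on the margin parameter $\tau$. It is not needed for unit columns, it holds automatically when $\eps\le1$, and in general its order is necessary. The regression application of \citet{lev2026fast} uses unit columns, so the counterexample does not affect it, and we do not revisit it here.

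\section{Problem Setup and Background}
\label{s:background}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm, $\fro{\cdot}$ for the Frobenius norm, $e_i$ for the standard basis vectors, and $x_+=\max\{0,x\}$. For a matrix $Z$, we set $\lambda^Z_{\min}=\lambda_{\min}(Z^\top Z)$. A matrix drawn from $\pN(0,\Id_{k_1\times k_2})$ has independent standard normal entries, and $\mathrm{Lap}(0,1)$ has density $\frac12e^{-|z|}$.

\paragraph{Problem Setup.}
A dataset is a matrix $X\in\reals^{n\times d}$ whose rows satisfy $\norm{x_i}\le1$. The fast sketch is a fixed public matrix $\Sf\in\reals^{k_2\times n}$. Throughout, $\norm{\Sf e_i}\le1$ for all $i\in[n]$.

\subsection{Differential Privacy}

Two datasets are neighbors, written $X\simeq X'$, if either is obtained from the other by setting one row to zero.

\begin{defn}[$(\eps,\delta)$-DP]
A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr(\mathcal M(X)\in\pA)\le e^\eps\Pr(\mathcal M(X')\in\pA)+\delta$ for all $X\simeq X'$ and all measurable $\pA$.
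\end{defn}

For densities $f,f'$ and $\alpha>1$, the R\'enyi divergence is $D_\alpha(f\|f')=\frac1{\alpha-1}\log\int f^\alpha (f')^{1-\alpha}$; see \citet{mironov2017renyi} for its role in privacy. We need only this definition.

\subsection{Subsampled Randomized Hadamard Transform}

\begin{defn}[SRHT]
\label{defn:srht}
Let $n$ be a power of two, and identify $[n]$ with the binary strings of length $\log_2n$. A matrix in $\mathrm{SRHT}(k_2,n)$ is given by a set $R\subseteq[n]$ of size $k_2$ and signs $\sigma_1,\dots,\sigma_n$. Its entries are $k_2^{-1/2}\sigma_i(-1)^{\langle r,i\rangle}$ for $r\in R$ and $i\in[n]$.
\end{defn}

The columns of such a matrix have unit norm. The fast Walsh--Hadamard transform applies the matrix, or its transpose, to a vector in $O(n\log n)$ operations.

\subsection{Differential Privacy via Gaussian Sketches}

The rows of a noisy Gaussian sketch of $X$ are independent samples from $\pN(0,X^\top X+\eta^2\Id_d)$. When this covariance is at least $\gamma\Id_d$, \citet[Lemma~1]{lev2025gaussianmix} bound the divergence between neighbors, per row, by
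\[
\varphi(\alpha;\gamma):=\frac{\alpha\log(1-1/\gamma)-\log(1-\alpha/\gamma)}{2(\alpha-1)},\qquad 1<\alpha<\gamma .
\]
Their argument is specific to rank-one changes. We do not use it, but the same function will appear in our bound.

\section{A Short Analysis of the Fast Mixing Mechanism}
\label{s:main}

We begin by showing that $\varphi$ bounds the effect of an arbitrary change of covariance, once the change is measured in the Frobenius norm.

\begin{lem}
\label{lem:gauss}
Let $1<\alpha<\gamma$. Let $\Sigma\succ0$ and $\Sigma'$ be symmetric matrices with $\fro{\Sigma-\Sigma'}\le\lambda_{\min}(\Sigma)/\gamma$. Then $\Sigma'\succ0$ and
\[
D_\alpha\big(\pN(0,\Sigma)\,\|\,\pN(0,\Sigma')\big)\le\varphi(\alpha;\gamma)\le\frac{\alpha}{4(\gamma-1)(\gamma-\alpha)} .
\]
\end{lem}

\noindent\textbf{Proof Sketch}\quad Diagonalize the two covariances together, expand the logarithms, and compare the series term by term. The full proof is in Appendix~\ref{app:gauss}.

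\medskip
Algorithm~\ref{alg:fastmix} is the mechanism of \citet{lev2026fast}, unchanged. All of its random draws are independent.

\begin{algorithm}[ht]
\caption{\FastMix\ \citep{lev2026fast}}
\label{alg:fastmix}
\begin{algorithmic}[1]
\Require Dataset $X$, sketch $\Sf$, parameters $k_1,\gamma,\tau,\omega$.
\State $Z\gets\Sf X$, \ $\mh\gets\max_i\|Z^\top\Sf e_i-x_i\|$, \ $\Dh\gets\max_{i,j}|(\Sf^\top\Sf-\Id_n)_{ij}|$, \ $\Lh\gets2-\min_i\norm{\Sf e_i}^2$.
\State $\mt\gets s_+$, where $s=\mh+\omega\Dh(\tau-\mathsf z_1)$ and $\mathsf z_1\sim\mathrm{Lap}(0,1)$.
\State $\lamt\gets t_+$, where $t=\lambda^Z_{\min}-\omega(\Lh+2\mt)(\tau-\mathsf z_2)$ and $\mathsf z_2\sim\mathrm{Lap}(0,1)$.
\State $\et\gets\sqrt{(\gamma(1+2\mt)-\lamt)_+}$. \label{line:eta}
\State \textbf{Output:} $\et$ and $\mathsf Y=\mathsf S_{\mathrm G}Z+\et\xi$, where $\mathsf S_{\mathrm G}\sim\pN(0,\Id_{k_1\times k_2})$ and $\xi\sim\pN(0,\Id_{k_1\times d})$.
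\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:main}
Let $\delta\in(0,1)$, $k_1\ge1$, $\gamma>25/8$, $\omega>0$ and $\tau\ge\log\frac3{2\delta}$. Put $\rho=\frac{25k_1}{32\gamma^2}$, $L=\log\frac3\delta$, and
\begin{equation}
\label{eq:eps}
\eps=\frac2\omega+
\begin{cases}
\rho+2\sqrt{\rho L}, & L\le\big(\frac{8\gamma}{25}-1\big)^2\rho,\\[3pt]
\frac{k_1}{4\gamma}+\frac{25L}{8\gamma-25}, & \text{otherwise.}
\end{cases}
\end{equation}
\begin{enumerate}
\item Algorithm~\ref{alg:fastmix} is $(\eps,\delta)$-DP if either
\begin{enumerate}
\item[(a)] the columns of $\Sf$ have unit norm, or
\item[(b)] $\tau\ge\log\frac3{2\delta}+\frac1{2\omega}-\frac14$, which is automatic when $\omega\ge2$, and hence when $\eps\le1$.
\end{enumerate}
Neither condition is needed if $1+2\mt$ is replaced by $\Lh+2\mt$ in Line~\ref{line:eta}.
\item If $\Sf\in\mathrm{SRHT}(k_2,n)$, the algorithm takes $O(nd\log n+k_1k_2d+k_2d^2+d^3)$ operations.
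\end{enumerate}
\end{thm}

\noindent\textbf{Proof Sketch}\quad Passing to a neighbor changes $Z^\top Z$ by at most $b=\Lh+2\mh$ in Frobenius norm. Unless $\mathsf z_1$ or $\mathsf z_2$ is large, the noise in $t$ has scale at least $\omega b$, and the rows of $\mathsf Y$ have covariance at least $\gamma b\,\Id_d$. The likelihood ratio of $(s,t,\mathsf Y)$ is then a product of two Laplace factors, each at most $e^{1/\omega}$, and a Gaussian factor. Lemma~\ref{lem:gauss} and Markov's inequality bound the last factor. The full proof is in Appendix~\ref{app:main}.

\paragraph{Role of the Column Norms.}
Theorem~1 of \citet{lev2026fast} asserts \eqref{eq:eps} for the unmodified algorithm with neither (a) nor (b). The next result, proved in Appendix~\ref{app:counter}, shows that this is not possible: for general $\Sf$, the margin $\tau$ must be at least of order $1/\omega$, as it is in (b).

\begin{prop}
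\label{prop:counter}
Let $d=1$, $\Sf=\frac12(1,1,1,1)$ and $\gamma=4$. Fix $\delta\in(0,\frac14)$ and $\omega,\tau>0$ with $\omega\tau\le\frac18$; for example, $\delta=\frac1{10}$, $\tau=\log\frac3{2\delta}$ and $\omega=\frac1{24}$. For all sufficiently large $k_1$, Algorithm~\ref{alg:fastmix} is not $(\eps,\delta)$-DP with $\eps$ as in \eqref{eq:eps}.
\end{prop}

The discrepancy arises in the proof of \citet[Lemma~1]{lev2026fast}, where a column of $\Sf$ is rescaled to unit length and the matching row of $X$ is rescaled inversely. This changes the vector $Z^\top\Sf e_i-x_i$, whose norm is later bounded by $\mh$. In our example it changes from $0$ to $3/2$.

\paragraph{Comparison to Existing Literature.}
The only earlier proof we know of is that of \citet[Appendix~C]{lev2026fast}. Its Gaussian step consists of a rank-two determinant computation, a three-variable maximization (their Claim~1), a convexity argument that locates the roots of a quartic (their Claim~2), and an appeal to \citet[Corollary~1]{lev2025gaussianmix}. The single display \eqref{eq:series} and a geometric sum replace all four. We also do without their operator-norm identity, their rare-event composition lemma, and the R\'enyi composition and conversion theorems. We keep their expansion of the Gram matrix, their sensitivity bounds, and the ideas of their runtime argument, all of which are reproved below.

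The principle that Gaussian samples are private when the covariance is stable in relative Frobenius norm is that of the Gaussian sampling mechanism of \citet[Section~5]{alabi2023privately}, who diagonalize the privacy loss and apply a sub-exponential tail bound. Lemma~\ref{lem:gauss} is a sharp R\'enyi form of this principle, starting from the standard formula for the divergence \citep{gil2013renyi}. Deducing DP from the tail of the likelihood ratio is also standard \citep{vadhan2017complexity}, and the two cases in \eqref{eq:eps} come from \citet[Lemma~6]{bun2018composable}. For calibrating noise to privately released bounds, see \citet{dwork2009differential} and \citet{redberg2023generalized}. Our observation is that the calibration in \FastMix\ supplies exactly the Frobenius condition these arguments need.

\section{Discussion and Future Work}
\label{s:discussion}

The shorter argument is also tighter. Lemma~\ref{lem:gauss} gives the same function $\varphi(\alpha;\gamma)$ as for the dense sketch, whereas the earlier proof arrives at $\varphi(\alpha;4\gamma/5)$. The lemma cannot be improved, since $D_\alpha=\varphi$ for $\Sigma=\gamma$ and $\Sigma'=\gamma-1$ in dimension one. Because it ignores rank, it may also be useful when one individual contributes several rows. For short columns and small $\omega$, we have not determined the least valid $\tau$: the coefficient of $1/\omega$ lies between $1/8$ and $1/2$.

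\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Proof of Lemma~\ref{lem:gauss}}
\label{app:gauss}

Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $E=\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma^{-1/2}$. By hypothesis $\sum_i\mu_i^2=\fro{E}^2\le\gamma^{-2}$. Hence $|\mu_i|\le1/\gamma$, and $\sum_i\mu_i^p\le\gamma^{-p}$ for every integer $p\ge2$.

An invertible linear change of variables preserves the divergence and takes $\Sigma$ to $\Id_d$ and $\Sigma'$ to $\mathrm{diag}(1-\mu_i)\succ0$. The integral defining $D_\alpha$ then factors, and its $i$th factor is
\[
\frac{(1-\mu_i)^{(\alpha-1)/2}}{\sqrt{2\pi}}\int_\reals\exp\Big(-\frac{y^2}2\cdot\frac{1-\alpha\mu_i}{1-\mu_i}\Big)\,dy=\frac{(1-\mu_i)^{\alpha/2}}{(1-\alpha\mu_i)^{1/2}} .
\]
Since $|\alpha\mu_i|<1$, we may expand the logarithms. The linear terms cancel, leaving
\begin{equation}
\label{eq:series}
2(\alpha-1)D_\alpha=\sum_i\big[\alpha\log(1-\mu_i)-\log(1-\alpha\mu_i)\big]
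=\sum_{p\ge2}\frac{\alpha^p-\alpha}p\sum_i\mu_i^p
\le\sum_{p\ge2}\frac{\alpha^p-\alpha}{p\,\gamma^p}.
\end{equation}
The last series is $2(\alpha-1)\varphi(\alpha;\gamma)$. Replacing $1/p$ by $1/2$ bounds it by
\[
\frac12\Big(\frac\alpha{\gamma-\alpha}-\frac\alpha{\gamma-1}\Big)=\frac{\alpha(\alpha-1)}{2(\gamma-1)(\gamma-\alpha)},
\]
which proves the lemma. \qed

\subsection{Auxiliary Lemma}

\begin{lem}
\label{lem:sens}
Let $X\simeq X'$, $Z=\Sf X$ and $Z'=\Sf X'$. Then $|\mh(X')-\mh(X)|\le\Dh$ and
\[
\big|\lambda^{Z'}_{\min}-\lambda^Z_{\min}\big|\le\big\|Z'^\top Z'-Z^\top Z\big\|_{\mathrm{fro}}\le\Lh+2\mh(X).
\]
\end{lem}

\begin{proof}
Write $X'=X+e_jv^\top$, where $\norm v\le1$ and either $x_j=0$ (a row is added) or $x_j=-v$ (a row is removed). The quantity $\mh(X)$ is the largest row norm of $(\Sf^\top\Sf-\Id_n)X$. It is therefore a seminorm, and $|\mh(X')-\mh(X)|\le\mh(e_jv^\top)\le\Dh$.

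Put $u=\Sf e_j$ and $w=Z^\top u-x_j$, so that $Z'=Z+uv^\top$ and $\norm w\le\mh(X)$. Then
\[
Z'^\top Z'-Z^\top Z=wv^\top+vw^\top+c\,vv^\top,
\]
with $c=\norm u^2$ if $x_j=0$ and $c=\norm u^2-2$ if $x_j=-v$. In both cases $|c|\le2-\norm u^2\le\Lh$, so the triangle inequality gives the Frobenius bound. Finally, the least eigenvalue moves by at most the operator norm of the perturbation, which is at most its Frobenius norm.
\end{proof}

\subsection{Differential Privacy}

Fix an ordered pair $X\simeq X'$. Let $\mathbb P$ and $\mathbb P'$ be the laws of $(s,t,\mathsf Y)$ on these two inputs. The values $\mt,\lamt,\et$ are data-independent functions of $(s,t)$, so it suffices to prove $\mathbb P(\pA)\le e^\eps\mathbb P'(\pA)+\delta$ for every measurable $\pA$. Put $\mh=\mh(X)$ and $b=\Lh+2\mh$, and define
\[
\pG=\big\{(s,t):\ 1+2\mt\ge b,\ \ t\le\lambda^Z_{\min}\big\}.
\]

\paragraph{Step 1: The Calibration Rarely Fails.}
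Let $\kappa=0$ in case (a), and $\kappa=\frac1{2\omega}$ otherwise. Then $1+2\omega\kappa\Dh\ge\Lh$, because $\Lh=1$ in case (a) and $\Lh\le1+\Dh$ always. So on input $X$ we have $(s,t)\in\pG$ whenever $\mathsf z_1\le\tau-\kappa$ and $\mathsf z_2\le\tau$. In both cases $\tau-\kappa\ge\log\frac3{2\delta}-\frac14>0$, and hence
\begin{equation}
\label{eq:bad1}
\mathbb P(\pG^{\mathrm c})\le\tfrac12e^{\kappa-\tau}+\tfrac12e^{-\tau}\le(e^{1/4}+1)\frac\delta3<2.3\cdot\frac\delta3 .
\end{equation}

\paragraph{Step 2: The Likelihood Ratio on $\pG$.}
Under both laws, $s$ is Laplace with scale $\omega\Dh$, and by Lemma~\ref{lem:sens} the centers differ by at most $\Dh$. (If $\Dh=0$, then $s=0$ on every input and we omit this coordinate.) Given $s$, the variable $t$ is Laplace with scale $\omega(\Lh+2\mt)$, and the centers differ by at most $b$. On $\pG$ this scale is at least $\omega b$, since $\Lh\ge1$. Each of these two density ratios is therefore at most $e^{1/\omega}$ on $\pG$.

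Given $(s,t)$, the rows of $\mathsf Y$ are independent centered Gaussians, with covariance $\Sigma=Z^\top Z+\et^2\Id_d$ under $\mathbb P$ and $\Sigma'=Z'^\top Z'+\et^2\Id_d$ under $\mathbb P'$. On $\pG$, Line~\ref{line:eta} and Lemma~\ref{lem:sens} give
\begin{equation}
\label{eq:calib}
\lambda_{\min}(\Sigma)\ge\lamt+\et^2\ge\gamma(1+2\mt)\ge\gamma b\ge\gamma\fro{\Sigma-\Sigma'} .
\end{equation}
Thus Lemma~\ref{lem:gauss} applies, and both conditional laws of $\mathsf Y$ have positive densities. Let $\ell$ be the logarithm of their ratio. On $\pG$, the density of $\mathbb P$ is at most $e^{2/\omega+\ell}$ times that of $\mathbb P'$.

\paragraph{Step 3: The Tail of $\ell$.}
Let $a=\min\{1+\sqrt{L/\rho},\,8\gamma/25\}>1$. Then \eqref{eq:eps} reads $\eps=\frac2\omega+\eps_0$, where $\eps_0=\rho a+\frac L{a-1}$. Take $\alpha=1+\frac43(a-1)$, so that $1<\alpha<\frac43a<\gamma$ and
\[
(\gamma-1)(\gamma-\alpha)=(\gamma-a)^2+\tfrac13(a-1)(2\gamma-3a+1)\ge(17\gamma/25)^2 .
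\]
By Lemma~\ref{lem:gauss}, the divergence $D_\alpha$ of one row satisfies $k_1D_\alpha\le\frac{625\,k_1a}{867\,\gamma^2}\le\rho a$. Since the rows are independent, $\mathbb E_{\mathbb P}[e^{(\alpha-1)\ell}\mid s,t]\le e^{(\alpha-1)\rho a}$ on $\pG$. Markov's inequality yields
\begin{equation}
\label{eq:bad2}
\mathbb P\big(\pG\cap\{\ell>\eps_0\}\big)\le e^{(\alpha-1)(\rho a-\eps_0)}=\Big(\frac\delta3\Big)^{4/3}\le3^{-1/3}\cdot\frac\delta3<0.7\cdot\frac\delta3 .
\end{equation}

By \eqref{eq:bad1} and \eqref{eq:bad2}, the event $\mathcal E=\pG\cap\{\ell\le\eps_0\}$ has $\mathbb P(\mathcal E^{\mathrm c})\le\delta$. By Step~2, the density ratio on $\mathcal E$ is at most $e^\eps$. Therefore
\[
\mathbb P(\pA)\le\mathbb P(\pA\cap\mathcal E)+\delta\le e^\eps\,\mathbb P'(\pA)+\delta .
\]

For the modified Line~\ref{line:eta}, replace $1+2\mt$ by $\Lh+2\mt$ in $\pG$ and in \eqref{eq:calib}. The first condition of $\pG$ becomes $\mt\ge\mh$, so \eqref{eq:bad1} holds with $\kappa=0$ for every $\Sf$. The rest is unchanged. \qed

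\subsection{Runtime Complexity}

The matrices $Z$ and $\Sf^\top Z-X$ take $2d$ fast transforms, and $\mh$ is the largest row norm of the latter. This costs $O(nd\log n)$. By Definition~\ref{defn:srht},
\[
(\Sf^\top\Sf)_{ij}=\frac{\sigma_i\sigma_j}{k_2}\sum_{r\in R}(-1)^{\langle r,\,i\oplus j\rangle}.
\]
The diagonal entries equal one, and the absolute value of an entry depends only on $i\oplus j$. Hence $\Lh=1$ and $\Dh=\|\Sf^\top\Sf e_1-e_1\|_\infty$, which takes two more transforms. Forming $Z^\top Z$ costs $O(k_2d^2)$. Its least eigenvalue costs $O(d^3)$, under the usual convention for eigensolvers that \citet{lev2026fast} also adopt. Sampling and forming $\mathsf Y$ costs $O(k_1k_2d)$. \qed

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

This appendix is not used in the proof of Theorem~\ref{thm:main}. Take $X=(1,1,1,1)^\top$ and $X'=(0,1,1,1)^\top$. Then $Z=2$, $Z'=\frac32$, $\mh(X)=0$, $\Dh=\frac34$ and $\Lh=\frac74$. With probability $\frac14$, both $\mathsf z_1$ and $\mathsf z_2$ are nonnegative. In that event, on input $X$, the assumption $\omega\tau\le\frac18$ gives
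\[
\mt\le\tfrac3{32},\qquad \lamt\ge4-\tfrac18\big(\tfrac74+\tfrac3{16}\big)=4-\tfrac{31}{128},\qquad \et^2\le\tfrac34+\tfrac{31}{128}<1 .
\]

Given $\et$, the $k_1$ entries of $\mathsf Y$ are independent centered Gaussians, of variance $4+\et^2$ on input $X$ and $\frac94+\et^2$ on input $X'$. For $\et\le1$, the ratio $r$ of these variances lies in $[\frac{20}{13},\frac{16}9]$. On input $X$, the conditional log-likelihood ratio $\ell$ is distributed as $\frac12\sum_{j=1}^{k_1}\big((r-1)\mathsf g_j^2-\log r\big)$, with independent standard normal $\mathsf g_j$. Its variance is at most $k_1$, and its mean is
\[
\tfrac{k_1}2(r-1-\log r)\ge\tfrac{k_1}2\big(\tfrac7{13}-\log\tfrac{20}{13}\big)>0.053\,k_1 .
\]

Consider the set of outputs $\pA=\{\et\le1,\ \ell\ge0.05\,k_1\}$, and let $k_1\to\infty$. On input $X$, Chebyshev's inequality shows that $\pA$ has probability at least $\frac14-o(1)$. On input $X'$, we have $\mathbb E[e^\ell\mid\et]=1$, so $\pA$ has probability at most $e^{-0.05k_1}$. For large $k_1$ the first case of \eqref{eq:eps} applies, and $\eps=\frac{25}{512}k_1+O(\sqrt{k_1})$ with $\frac{25}{512}<0.049$. Thus $(\eps,\delta)$-DP would imply $\frac14-o(1)\le\delta+o(1)$, which contradicts $\delta<\frac14$. \qed

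\end{document}
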